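# More Neurons or More Time? Optimal Approximation Rates of Spiking Neural Networks in Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) can gain accuracy from more neurons or from more time steps. For discrete-time leaky integrate-and-fire (LIF) networks, Nguyen, Araya, Fono and Kutyniok approximate Lipschitz functions of $d$ variables with error $O(N^{-1/d})$, using $N$ neurons and one time step. We determine the optimal error for every size and every latency. For $d\ge2$, $N\ge d+1$ neurons and $T\ge1$ time steps, it equals
$$\big(T+N^2\log N+N^2\log^2T\big)^{-1/d}+\frac1{NT^2}$$
up to factors depending only on $d$. Twelve layers attain this rate, and no depth improves it. For $d=1$ we obtain the same rate up to a factor $\log\log N$. The term $N^2\log^2T$ is due to the leak and disappears without it. We also show that, for $d\ge 2$, the smallest network that is a universal approximator as $T$ grows has exactly $d+1$ neurons.

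## 1. Introduction

The size of an SNN determines the hardware it occupies, and its latency determines how long it runs. An approximation theory for SNNs should therefore say how far one of these resources can replace the other.

Nguyen et al. (2025) formalized the discrete-time LIF-SNN and proved a quantitative approximation theorem for it. By their Theorem 3.2, a $1$-Lipschitz function on $[0,1]^d$ is approximated within $1/K$ in one time step by two layers of widths $d(K+1)$ and $K^d$. Their lower bound concerns the first layer at $T=1$. They also show that a neuron can cut the input space into about $T^2/2$ regions, and they ask what depth and latency contribute to the computational capacity. We answer this question at the level of approximation rates.

**Contributions.**

- We prove matching upper and lower bounds on the approximation error for all $d\ge2$, $N\ge d+1$ and $T\ge1$, and for every concave modulus of continuity (Theorem 3.2).
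- We show that the $K^d$ neurons above can be exchanged for time steps: $d+1$ neurons and $K^d+2K-2$ steps suffice. The exchange is abrupt, since order $K^{d/2}/\log K$ neurons are still needed when $T$ is a small constant times $K^d$ (Proposition 3.3 and Corollary 3.4).
- We show that $T$ time steps add only $O(\log^2T)$ bits to the capacity of a synaptic weight, and that leaky neurons attain this amount (Section 4).

**Related work.** For $T=1$ the model is a Heaviside network; see Khalife et al. (2024). The capacity $N^2\log N$ of $N$ threshold gates is classical (Nechiporuk, 1964; Lupanov, 1973; see also Maass, 1994). Kong et al. (2025) prove the first-layer obstruction $1/n_1$ for Heaviside networks. With skip connections, they obtain the Lipschitz rate $(Lp^2)^{-1/d}$ for depth $L$ and width $p$, up to logarithms. The case $T=1$ of our theorem rests on these ideas. Our contribution is the dependence on $T$.

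Hundrieser et al. (2025) give near-optimal size bounds for representing maps between spike trains, in a model with reset to zero. Dold and Petersen (2026) transfer approximation bounds between multi-spike and single-spike networks at a cost linear in the number of spikes. Zador and Pearlmutter (1996) study the VC dimension of one integrate-and-fire neuron. For general recurrent networks, the VC dimension can grow linearly in the sequence length (Koiran and Sontag, 1998). None of these results gives the joint rate in $N$ and $T$.

We borrow several techniques. Reading bits from a real weight, and successively refining the parameter space, go back to Bartlett et al. (1998). Storing a continuous function through its increments, and deducing approximation lower bounds from VC bounds, follow Yarotsky (2018). The two recursions in Section 4 are analogous to the $n^{\Theta(\log n)}$ bounds for parametric shortest paths (Gusfield, 1980; Carstensen, 1983). Composition over time blocks is also used for the parallel simulation of hard-reset neurons (arXiv:2612.11799).

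## 2. The network model and its approximation error

We use the model of Nguyen et al. (2025), with direct encoding and membrane potential outputs. Let $H=\mathbb 1_{[0,\infty)}$ and $[n]=\{1,\dots,n\}$. Logarithms are binary. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend at most on $d$.

**Definition 2.1 (Discrete-time LIF-SNN).** A network $\Phi$ with latency $T$ and layer widths $n_1,\dots,n_L$ receives $s^0(t)=x\in\mathbb R^d$ for all $t\in[T]$ and evolves by
$$
\begin{aligned}
I^\ell(t)&=W^\ell s^{\ell-1}(t)+b^\ell,\\
s^\ell(t)&=H\big(\beta^\ell u^\ell(t-1)+I^\ell(t)-\vartheta^\ell\mathbf 1\big),\\
u^\ell(t)&=\beta^\ell u^\ell(t-1)+I^\ell(t)-\vartheta^\ell s^\ell(t).
\end{aligned}
$$
Its realization is $R(\Phi)(x)=\sum_{t=1}^Ta_t\big(Vs^L(t)+c\big)\in\mathbb R$, and its size is $n_1+\dots+n_L$. Here $\beta^\ell\in[0,1]$ and $\vartheta^\ell>0$, while $W^\ell,b^\ell,u^\ell(0),a,V,c$ have arbitrary real entries. We call $I^\ell(t)$ the *current*.

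Fix a nonzero, continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Then $\omega$ is subadditive, and $\omega(Cr)\le C\omega(r)$ for $C\ge1$.

**Definition 2.2 (Approximation error).** Let $\mathcal H^\omega$ be the set of $f:[0,1]^d\to\mathbb R$ with $|f(x)-f(y)|\le\omega(\|x-y\|_\infty)$ for all $x,y$. Put
$$\mathcal E(N,T)=\sup_{f\in\mathcal H^\omega}\inf_\Phi\|R(\Phi)-f\|_\infty,$$
where $\Phi$ has size at most $N$, latency $T$ and any depth.

**Remark (Compact domains).** Every continuous function on the cube lies in some $\mathcal H^\omega$. A $\Gamma$-Lipschitz function on a compact set $\Omega$ extends, with the same constant, to a cube of side $\operatorname{diam}_\infty(\Omega)$. Our upper bounds therefore apply to it with $\omega(r)=\Gamma\operatorname{diam}_\infty(\Omega)\,r$.

## 3. Approximation by discrete-time LIF-SNNs

### 3.1 Elementary properties

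The following lemma extends the upper bound in Lemma 4.2 of Nguyen et al. (2025) to time-dependent currents and varying initial potentials.

**Lemma 3.1 (Monotonicity).** *Fix $\beta\in[0,1]$ and $\vartheta>0$. Suppose that the initial potential and the currents $I(1),\dots,I(T)$ of a neuron are nondecreasing functions of $z\in\mathbb R$. Then $\mathbb R$ splits into at most $1+T(T+1)/2$ intervals on which the spike train is constant.*

*Proof.* Compare the runs for $z\ge z'$. Let $D(t)$ be the difference of their spike counts up to time $t$, and $\Delta(t)$ the difference of their potentials. We claim that $D(t)\ge0$ and $\Delta(t)+\vartheta D(t)\ge0$. This holds for $t=0$.

At time $t$, the difference $\Delta^-$ of the potentials before the reset satisfies $\Delta^-\ge\beta\Delta(t-1)\ge-\vartheta D(t-1)$. Hence $\Delta(t)+\vartheta D(t)=\Delta^-+\vartheta D(t-1)\ge0$. If $D(t-1)\ge1$, then $D(t)\ge0$ is immediate. If $D(t-1)=0$, then $\Delta^-\ge0$, which again gives $D(t)\ge0$.

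So all $T$ cumulative spike counts are nondecreasing in $z$. Their sum lies in $\{0,\dots,T(T+1)/2\}$ and increases whenever the train changes. ∎

### 3.2 Approximation rates

Define
$$\kappa(N,T)=T+N^2\log N+N^2\log^2T,\qquad\delta(N,T)=\kappa(N,T)^{-1/d}+\frac1{NT^2}.$$

**Theorem 3.2 (Optimal rate).** *Let $N\ge d+1$ and $T\ge1$. If $d\ge2$, then*
$$\mathcal E(N,T)\asymp\omega\big(\delta(N,T)\big).$$
*If $d=1$, then $\omega(\delta)\lesssim\mathcal E(N,T)\lesssim\omega(\Lambda\delta)$, where $\Lambda=\log\big(2+\min\{T^2/N,\log^2N\}\big)$. The upper bounds are attained with at most $12$ layers and $\beta^\ell\in\{0,\frac14,1\}$.*

*Proof sketch.* For the upper bound, we spread the breakpoints of the first layer almost evenly and convert its spikes into the index of a grid cell. The increments of $f$ along the grid are then read from $O(N^2)$ weights, each holding order $\log N+\log^2T$ bits. The term $T$ comes from Proposition 3.3. The lower bound follows from Lemma 3.1 and Corollary 4.2. The complete proof is in Appendix B.1. ∎

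**Remark (One dimension).** The factor $\Lambda$ is bounded for $T\lesssim\sqrt N$ and is always $O(\log\log4N)$. We do not know whether it can be removed.

**Proposition 3.3 (Minimal size).**

*(i) Let $f\in\mathcal H^\omega$, $K\in\mathbb N$ and $T\ge K^d+2K-2$. Some network with widths $(d,1)$ and latency $T$ approximates $f$ within $\omega(1/K)$. Only its decoder weights $a_t$ depend on $f$.*

*(ii) Let $d\ge2$, and let $z$ be the center of the cube. Every network of size at most $d$, whatever its latency, has error at least $(2-\sqrt2)/16$ for $f(x)=\|x-z\|_2$.*

**Corollary 3.4 (Number of neurons).** *Let $d\ge2$ and $\omega(r)=r$. There is $c_d>0$ such that, for all large $K$, the least $N$ with $\mathcal E(N,T)\le1/K$ satisfies*
$$N\asymp\frac{K^{d/2}}{\sqrt{\log K+\log^2T}}+\frac K{T^2}\quad\text{if }T\le c_dK^d,\qquad N=d+1\quad\text{if }T\ge K^d+2K-2.$$

**Proposition 3.5 (Role of the leak).** *Let $d\ge2$. If every $\beta^\ell$ is required to be $0$ or $1$, then Theorem 3.2 holds with $\kappa$ replaced by $T+N^2\log N$.*

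For example, at $T=N$ one leaky layer lowers the optimal Lipschitz error by a factor of order $(\log N)^{1/d}$.

## 4. Parameter space partitioning complexity of discrete-time LIF-SNNs

A network can have order $(NT^2)^d$ activation regions (Nguyen et al., 2025, Theorem 4.3), but it cannot assign values to them independently. To measure this limitation, we fix the inputs and vary the parameters.

Consider one neuron with current $\langle w,y(t)\rangle+b$, where $y(t)\in\mathbb R^n$. Given $m$ input sequences $y$ of length $T$, each choice of $(w,b,u(0),\vartheta,\beta)$ produces an $m$-tuple of spike trains. Let $\Pi_{n,T}(m)$ be the largest possible number of such tuples.

**Theorem 4.1 (Maximum number of spike patterns).** *For an absolute constant $C$,*
$$\log\Pi_{n,T}(m)\le Cn\big(\log2m+\log^22T\big).$$
*If $\beta$ is restricted to $\{0,1\}$, the bound improves to $Cn\log(2mT)$.*

*Proof sketch.* By Lemma 3.1, only $O(T^2)$ words can occur on a time block as the entering potential varies. Merging two blocks thus takes polynomially many comparisons, and about $\log T$ rounds of merging suffice. A linear programming argument reduces $m$ sequences to $n+4$ sequences, which keeps the terms $\log m$ and $\log^2T$ additive. See Appendix B.2. ∎

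**Corollary 4.2 (VC dimension).** *Let $N\ge2$. If networks of size at most $N$ and latency $T$ realize all sign vectors in $\{-,+\}^m$ on some $m$ points of $\mathbb R^d$, then $m\lesssim\kappa(N,T)$. If only $\beta^\ell\in\{0,1\}$ is allowed, then $m\lesssim T+N^2\log N$.*

Conversely, four weights can hold order $\log^2T$ bits in readable form.

**Lemma 4.3 (Temporal storage).** *For every $k\ge1$ there are $\ell\le3\cdot4^k$, spike trains $\chi_1,\dots,\chi_4\in\{0,1\}^\ell$, a current $I_0\in\mathbb R^\ell$ and sets $\Theta_1,\dots,\Theta_{k^2}\subseteq[\ell]$ with the following property. For every $\sigma\in\{0,1\}^{k^2}$ there is $w\in\mathbb R^4$ such that the neuron with $\beta=\frac14$, $\vartheta=1$, $u(0)=0$ and current $I_0+\sum_aw_a\chi_a$ fires at some time in $\Theta_i$ if and only if $\sigma_i=1$.*

*Proof sketch.* To expose a digit of a weight, the neuron replays earlier spikes, whose resets cancel all the more significant digits. Each new digit doubles the length of the replay. With $k$ digits of $k$ bits each, the total length is $O(4^k)$. See Appendix B.2. ∎

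## 5. Conclusion

Latency helps a discrete-time LIF-SNN in three ways. It multiplies the resolution of the first layer by up to $T^2$, it supplies $T$ decoder weights, and it adds order $\log^2T$ bits to each synapse of a leaky layer. For $d\ge2$, these effects account for the whole dependence of the optimal rate on $T$. Our constructions use weights of growing size and precision, as the model permits. The rate under bounded precision and the remaining $\log\log N$ gap for $d=1$ are left open.

## A. Roadmap to the appendix

Section B.1 proves the results of Section 3, using those of Section 4. Section B.2 proves the results of Section 4. It relies only on Lemma 3.1 and on the following bound (Warren, 1968; in this form, Goldberg and Jerrum, 1995, Corollary 2.1).

**Warren's bound.** *If $s\ge q$ and $D\ge1$, then $s$ polynomials of degree at most $D$ in $q$ real variables take at most $(8eDs/q)^q$ sign vectors in $\{-,0,+\}^s$.*

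## B. Proofs

### B.1 Proofs of Section 3

#### B.1.1 Building blocks

All constructions use $\vartheta=1$, and $u(0)=0$ unless stated otherwise.

1. **Relays.** For every $\beta$, a neuron whose current is a spike train reproduces that train, because its potential stays $0$. We use relays tacitly to pass signals to later layers.

2. **Clock.** A first-layer neuron with $\beta=1$, current $1$ and $u(0)=1-j$ emits $\mathbb 1[t\ge j]$. By including these neurons for all $j\in[T_0]$, we can give every later neuron an arbitrary time-dependent bias on $[T_0]$. In particular, we can silence a gate at prescribed times.

3. **Threshold gates.** With $\beta=0$, a neuron applies any prescribed threshold function to the previous layer at each time.

4. **Accumulating gates.** Let $J(t)$ be an integer-valued affine function of the previous layer, let $Z(t)=\sum_{t'\le t}J(t')$, and let $\mu\in\mathbb Z$. Take $\beta=1$, current $TJ(t)$ and $u(0)=T(1-\mu)$. The argument of $H$ at time $t$ is $T(Z(t)-\mu+1)-1$, minus the number of earlier spikes, which is at most $T-1$. So the neuron emits $\mathbb 1[Z(t)\ge\mu]$. With a clock, $\mu$ may depend on $t$.

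The *unary code* of $r\in\{0,\dots,n\}$ is $(\mathbb 1[r\ge j])_{j\in[n]}$. Every real function of $r$ is an affine function of this code.

#### B.1.2 Networks with $d+1$ neurons

*Proof of Proposition 3.3.* (i) Give the $i$-th first-layer neuron $\beta=1$, current $1+x_i$ and $u(0)=2-2K$. It first fires at
$$t_i=\Big\lceil\frac{2K-1}{1+x_i}\Big\rceil\in\{K,\dots,2K-1\},$$
and it fires at every later time. The set of $x_i$ with $t_i=K$ is an interval of length $1/K$. For $t>K$, the set with $t_i=t$ is an interval of length $\frac{2K-1}{t(t-1)}\le\frac2K$. Hence
$$g=\sum_{i=1}^dK^{i-1}(t_i-K)\in\{0,\dots,K^d-1\}$$
labels boxes with sides at most $2/K$.

The second layer is one accumulating gate with $J(t)=1-\sum_iK^{i-1}(1-s^1_i(t))$ and $\mu=2K-K^d$. For $t\ge2K-1$ we have $Z(t)=t-(K^d-1)-g$, so the gate then fires exactly when $t\ge2K-1+g$.

Put $V=1$, $c=0$, and $a_t=0$ for $t<2K-1$. Choose the other $a_t$ so that each tail sum $\sum_{t\ge2K-1+g}a_t$ is the value of $f$ at the center of box $g$. The error is at most $\omega(1/K)$.

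(ii) If $W^1$ has a nontrivial kernel, choose unit vectors $v_1=-v_2$ in it. Otherwise $n_1=d$ and $L=1$, so $R(\Phi)$ is a sum of univariate functions of the coordinates of $W^1x$. In that case let $v_1,v_2$ be unit multiples of the first two columns of $(W^1)^{-1}$, with $\langle v_1,v_2\rangle\le0$. In both cases the expression
$$\varphi\big(z+\tfrac{v_1}4\big)+\varphi\big(z+\tfrac{v_2}4\big)-\varphi(z)-\varphi\big(z+\tfrac{v_1+v_2}4\big)$$
vanishes for $\varphi=R(\Phi)$. For $\varphi=f$ it is at least $(2-\sqrt2)/4$. All four points lie in the cube, and the claim follows. ∎

Taking $K=\max\{1,\lfloor(T/3)^{1/d}\rfloor\}$ in (i) gives
$$\mathcal E(N,T)\lesssim\omega(T^{-1/d})\qquad(N\ge d+1).\tag{1}$$

#### B.1.3 Spreading the breakpoints of the first layer

Let $\mathcal F_\tau$ be the multiset $\{i/t:1\le i\le t\le\tau\}$, which has at most $\tau^2$ elements. A *copy* of it is a multiset $\alpha+\rho\mathcal F_\tau$ with $\rho>0$.

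A neuron with $\beta=1$ and constant current $y$ fires $\#\{i\in[t]:i/t\le y\}$ times up to time $t$. Indeed, the count is $\lfloor ty\rfloor$ for $y\in[0,1]$, it is $0$ for $y<0$, and it is $t$ for $y>1$. For $y=(x-\alpha)/\rho$, summing over $t\le\tau$ gives
$$\sum_{t=1}^\tau(\tau+1-t)\,s(t)=\#\{\zeta\in\alpha+\rho\mathcal F_\tau:\zeta\le x\}.\tag{2}$$

The set $\mathcal F_\tau$ has gaps as large as $1/\tau$. The next lemma fills them by combining copies at two scales.

**Lemma B.1.** *There are absolute constants $C,\nu_0$ with the following property. For all integers $\tau\ge1$ and $\nu\ge\max\{\tau,\nu_0\}$, some union $X$ of at most $\nu$ copies of $\mathcal F_\tau$ satisfies*
$$\operatorname{dist}(x,X)\le\frac{C\lambda}{\nu\tau^2}\quad\text{for all }x\in[0,1],\qquad\lambda=\log(2+\tau^2/\nu).$$

*Proof.* Put $M=\tau^2$.

**1. Greedy translates** (as in Lorentz, 1954). At least $M(1-\sum_{p\text{ prime}}p^{-2})\ge M/2$ pairs in $[\tau]^2$ are coprime, so $\mathcal F_\tau$ has at least $M/4$ distinct elements. They lie in $(0,1]$ and are at least $1/M$ apart. The integers $\lfloor M\zeta\rfloor\in[M]$, $\zeta\in\mathcal F_\tau$, therefore occupy at least $M/4$ residues modulo $M$.

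By averaging, some cyclic shift of these residues covers at least a quarter of any given set of residues. Choose shifts $\theta_1,\theta_2,\ldots\in\{0,\dots,M-1\}$ greedily. For $0\le i<M$, let $m(i)$ be the index of the first shift that covers $i$. Then
$$\#\{i:m(i)>e\}\le(3/4)^eM\qquad(e=0,1,\dots).\tag{3}$$
Let $P_e$ be the union of the $2e$ copies $M\mathcal F_\tau+\theta_{e'}$ and $M\mathcal F_\tau+\theta_{e'}-M$ with $e'\le e$. For each $i$ we can pick $p_i\in P_{m(i)}\cap[i,i+1)$.

**2. Two scales.** Let $1\le\mu\le M$ be an integer, and put $m_0=\lceil\log_{4/3}(M/\mu)\rceil$. Take the union of the sets
$$\tfrac\mu2P_{\max\{m_0,m(j)\}}+j\quad(0\le j<\mu),\qquad\qquad\tfrac\mu2p_i+P_{m(i)}\quad(i\text{ with }m(i)>m_0).$$
This union meets $\frac\mu2p_i+[j,j+1)$ for all $0\le i<M$ and $0\le j<\mu$:

- If $m(i)\le\max\{m_0,m(j)\}$, the $j$-th set of the first kind contains $\frac\mu2p_i+j$.
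- Otherwise $m(i)>m_0$ and $m(i)>m(j)$, so the $i$-th set of the second kind contains $\frac\mu2p_i+p_j$.

Since $p_{i+1}-p_i<2$, these unit intervals cover an interval of length $\frac\mu2(p_{M-1}-p_0)+\mu\ge\mu M/2$. By (3), the number of copies used is at most
$$2\mu m_0+4\sum_{i:\,m(i)>m_0}m(i)\le2\mu m_0+4\mu(m_0+4).$$

For $\mu>M$, place $\lceil\mu/M\rceil$ instances of the case $\mu=M$ side by side. Thus, for every integer $\mu\ge1$, at most $C'\mu\log(2+M/\mu)$ copies come within distance $1$ of every point of an interval of length $\mu M/2$.

**3. Rescaling.** Take $\mu=\lfloor c_0\nu/\lambda\rfloor$ with a small absolute constant $c_0$. As $\lambda\le\log(2+\nu)$, we have $\mu\ge c_0\nu/(2\lambda)$ if $\nu_0$ is large. The number of copies is then at most
$$C'\,\frac{c_0\nu}\lambda\Big(\lambda+\log\frac{2\lambda}{c_0}\Big)\le C'c_0\Big(2+\log\frac2{c_0}\Big)\nu\le\nu.$$
Rescaling the interval to $[0,1]$ gives distances at most $2/(\mu M)$. ∎

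#### B.1.4 Reading tables

Part (i) of the next lemma is a version of the classical synthesis of threshold circuits. We prove it for completeness.

**Lemma B.2.** *Suppose that a layer provides a clock on $[T_0]$ and, at all times $t\in\{\tau,\dots,T_0\}$, the unary codes of fixed $r,q\in\{0,\dots,n-1\}$. Let $F:\{0,\dots,n-1\}^2\to\{0,1\}^B$ be any table, and assume one of the following:*

*(i) $B\le\log n$;*

*(ii) $B=k^2\le n$ and $T_0\ge\tau+3\cdot4^k$.*

*Then five further layers with $O(n)$ neurons, apart from clock relays, output $F(r,q)$ at time $T_0$. In case (i) only threshold gates and relays are used.*

*Proof.* (i) Regard the entries of $F$ as integers below $n$. For each $r$, choose a permutation $\pi_r$ of $\{0,\dots,n-1\}$ such that $F(r,\pi_r(j))$ is nondecreasing in $j$.

The first layer computes $H(q-\pi_r(j))$ and $H(q-\pi_r(j)-1)$ for all $j$. Their difference is $\mathbb 1[q=\pi_r(j)]$, so $\pi_r^{-1}(q)$ is a linear function of this layer. The second layer computes the unary code of $F(r,q)$ through
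$$\mathbb 1[F(r,q)\ge i]=H\big(\pi_r^{-1}(q)-\#\{q':F(r,q')<i\}\big).$$
The third layer computes its bits.

(ii) Use the objects of Lemma 4.3, extended by zero outside $[\ell]$. The five layers are as follows.

1. The $4n$ threshold gates indexed by $(r',a)$ emit $\mathbb 1[r=r']\,\chi_a(t-\tau)$.
2. There are $n$ neurons with $\beta=\frac14$ and bias $I_0(t-\tau)$. The four weights from the gates $(r',a)$ to neuron $q'$ are those that Lemma 4.3 assigns to $F(r',q')$. Neuron $q'$ thus emits the train encoding $F(r,q')$, delayed by $\tau$.
3. There are $n$ threshold gates. Gate $q'$ passes the spikes of neuron $q'$ only if $q=q'$.
4. There are $B$ threshold gates. Gate $i$ fires if some gate of the previous layer fires and $t-\tau\in\Theta_i$.
5. There are $B$ accumulating gates. Gate $i$ records whether gate $i$ of the previous layer has fired. ∎

#### B.1.5 Completing the proof of Theorem 3.2

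*Proof of the upper bound.* We build a network of size at most $C_dn$ for every $n\ge n_0(d)$ and $T\ge1$.

**1. Parameters.** Let $k\ge0$ be the largest integer with $3\cdot4^k\le\min\{T/2,n\}$, and let $k=0$ if there is none. Put $B=\max\{\lfloor\log n\rfloor,k^2\}$. Then
$$\log n+\log^2\min\{T,n\}\lesssim B\le\log^2n.$$
Let $A$ be the largest multiple of $B$ with $A^d\le n^2B$. For large $n$ we have $A\asymp(n^2B)^{1/d}$. Put
$$K=\min\{A-1,\,nT^2/4\},\qquad\tau=\big\lceil\sqrt{K/n}\,\big\rceil,\qquad\nu=\lfloor K/\tau^2\rfloor.$$
Then $\tau\le\lceil T/2\rceil$ and $\nu\le n$. If $K\le n$, then $\tau=1$ and $\nu=\lfloor K\rfloor$. If $K>n$, then $\tau^2\le4K/n\le\min\{4A/n,T^2\}$ and $\nu\ge\lfloor n/4\rfloor$.

We have $A\le n\log n$ for $d\ge2$, and $A\le n^2\log^2n$ for $d=1$. So for large $n$, Lemma B.1 applies to $(\tau,\nu)$, and $K/2\le\nu\tau^2\le A-1$. Its factor $\lambda$ is $O(1)$ for $d\ge2$, and $O(\log(2+\min\{T^2/n,\log^2n\}))$ for $d=1$.

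Set $T_0=\tau$ if $B=\lfloor\log n\rfloor$, and $T_0=\tau+3\cdot4^k$ otherwise. In both cases $T_0\le\min\{T,2n\}$.

**2. The grid.** Let $X$ be the multiset from Lemma B.1. It has at most $A-1$ elements. Let $G(x)$ be the number of its elements that are at most $x$. Let $\xi_j$ be its $j$-th smallest element, clipped to $[0,1]$, with $\xi_0=0$ and $\xi_j=1$ for $j>|X|$. No interval $(\xi_j,\xi_{j+1})$ meets $X$. Hence, for some $0<h\lesssim\lambda/K$,
$$\xi_{j+1}-\xi_j\le h\quad\text{for all }j,\qquad|x-\xi_{G(x)}|\le h\quad\text{for all }x\in[0,1].$$
To an index $g=\sum_iA^{i-1}g_i$ with $0\le g_i<A$ we attach the point $z_g=(\xi_{g_1},\dots,\xi_{g_d})$. An input $x$ has the index $g=\sum_iA^{i-1}G(x_i)<n^2B$, and $\|x-z_g\|_\infty\le h$. Write
$$g=Bn\,r+B\,q+o,\qquad0\le r,q<n,\quad0\le o<B.$$

**3. Computing $r$, $q$ and $o$ (layers 1–6).** Layer 1 contains the clock. For each coordinate $x_i$, it also contains one neuron as in (2) for each copy in $X$. Let $S_i(t)\le n$ be the number of neurons of coordinate $i$ that fire at time $t$, and put
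$$Y(t)=(\tau+1-t)_+\sum_iA^{i-1}S_i(t).$$
By (2), $\sum_{t'\le t}Y(t')=g$ for all $t\ge\tau$.

Layer 2 computes the unary codes of the $S_i(t)$. Layer 3 uses the clock to compute all products of a bit of $S_i(t)$ with a bit of $(\tau+1-t)_+$. So $Y(t)$ is an integer combination of $O(\log^2n)$ neurons.

Layer 4 accumulates $Y$ and compares the sum with $Bnj$ for $j\in[n-1]$. This gives the unary code of $r$ for $t\ge\tau$. A second set of the same gates, silenced at all times except $\tau$, has spike count $r\,\mathbb 1[t=\tau]$. Layer 5 accumulates $Y(t)-Bn\,r\,\mathbb 1[t=\tau]$ and obtains $q$ in the same way. Layer 6 also subtracts $Bq\,\mathbb 1[t=\tau]$ and obtains the unary code of $o$.

**4. Computing the value (layers 7–12).** Put
$$\eta=\omega(h),\qquad f_0=\min_gf(z_g),\qquad\phi(g)=\big\lfloor(f(z_g)-f_0)/\eta\big\rfloor.$$
Any two grid points are joined by at most $A-1$ steps of sup-norm at most $h$, so $0\le\phi(g)\le A-1$.

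Let $g_0=g-o$. Since $B$ divides $A$, the indices $g_0,\dots,g_0+B-1$ differ only in their first digit. Therefore $\phi(g_0+j)-\phi(g_0+j-1)=e_j^+-e_j^-$ with $e_j^\pm\in\{0,1\}$ for $1\le j<B$, and
$$\phi(g)=\phi(g_0)+\sum_{j=1}^{B-1}\mathbb 1[o\ge j]\,(e_j^+-e_j^-).\tag{4}$$
The binary digits of $\phi(g_0)$ and the bits $e^\pm_j$ depend only on $(r,q)$. There are at most $6B$ of them, because $A\le n^3$. Six parallel instances of Lemma B.2 provide them in layer 11 at time $T_0$. Layer 12 relays the digits of $\phi(g_0)$ and computes the products in (4).

Take $a_{T_0}=1$ and all other $a_t=0$. For suitable $V$ and $c$ the output is $f_0+\eta\phi(g)$, so the error is at most $2\omega(h)$, where
$$h\lesssim\lambda\Big((n^2B)^{-1/d}+\frac1{nT^2}\Big).\tag{5}$$
Each of the twelve layers has $O(n)$ neurons, including relays.

**5. Conclusion.** Let $n=\lfloor N/C_d\rfloor$. If $n<n_0$ or $T>n^3$, then $\kappa\lesssim T$, and (1) gives the claim. Otherwise $n^2B\gtrsim N^2(\log N+\log^2T)$, and the better of (1) and (5) gives the claim. ∎

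*Proof of the lower bound.* By Corollary 4.2, there is an integer $K\lesssim\kappa^{1/d}$ such that on any $K^d$ points some sign vector is not realized. Apply this to the centers $x_i$ of the $K^d$ subcubes of side $1/K$, and let $\sigma$ be a missing sign vector. Put
$$f(x)=\tfrac12\sum_i\sigma_i\,\omega\Big(\big(\tfrac1{2K}-\|x-x_i\|_\infty\big)_+\Big).$$
Then $f\in\mathcal H^\omega$. Within a subcube this follows from subadditivity. For $x,y$ in different subcubes, both $|f(x)|$ and $|f(y)|$ are at most $\frac12\omega(\|x-y\|_\infty)$. Every network misses the sign of $f$ at some $x_i$, so
$$\mathcal E(N,T)\ge\tfrac12\omega\big(\tfrac1{2K}\big)\gtrsim\omega(\kappa^{-1/d}).$$

Next, apply Lemma 3.1 to each first-layer neuron, with $z$ its constant current. The edge $[0,1]\times\{0\}^{d-1}$ then splits into at most $NT^2+1$ intervals on which $R(\Phi)$ is constant. Let $h=1/(NT^2+1)$ and $f(x)=\omega(\operatorname{dist}(x_1,2h\mathbb Z))\in\mathcal H^\omega$. At the $NT^2+2$ points of the edge with $x_1\in h\mathbb Z$, the values of $f$ alternate between $0$ and $\omega(h)$. Two consecutive such points lie in the same interval, so $\mathcal E(N,T)\ge\omega(h)/2$.

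By subadditivity, the two bounds give $\mathcal E(N,T)\gtrsim\omega(\delta)$. ∎

*Proof of Corollary 3.4.* For large $K$, Proposition 3.3(ii), applied after scaling $f$ by $1/\sqrt d$, forces $N\ge d+1$. Part (i) then gives the second claim.

By Theorem 3.2, the conditions $\kappa\gtrsim K^d$ and $NT^2\gtrsim K$ are necessary, and with larger constants they are sufficient. If $T\le c_dK^d$ with $c_d$ small, the first condition amounts to $N^2(\log N+\log^2T)\gtrsim K^d$. Its least solution has $\log N\asymp\log K$, which gives the first claim. ∎

*Proof of Proposition 3.5.* For the upper bound, take $k=0$ in the construction. Only Lemma B.2(i) is then used, so all leaks are $0$ or $1$, as they are in (1). For the lower bound, use the second part of Corollary 4.2. ∎

### B.2 Proofs of Section 4

#### B.2.1 Counting spike patterns

*Proof of Theorem 4.1.* Write $v=(w,b,u(0),\vartheta)\in\mathbb R^p$ with $p=n+3$. Suppose the neuron receives $y$ and enters a block $J=\{t_0+1,\dots,t_0+\ell\}$ with potential $z$. It emits the word $\sigma$ on $J$ if and only if $H(\beta^rz+P_r)=\sigma_r$ for all $r\in[\ell]$, where
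$$P_r=\sum_{i=1}^r\beta^{r-i}\big(\langle w,y(t_0+i)\rangle+b\big)-\vartheta\Big(1+\sum_{i<r}\beta^{r-i}\sigma_i\Big).$$
For fixed $\sigma$, the polynomial $P_r$ is linear in $v$ and has total degree at most $T$ in $(v,\beta)$.

**1. The case of $p+1$ sequences.** For given parameters, let $\mathcal W(y,J)$ be the set of words emitted on $J$ for at least one $z\in\mathbb R$. By Lemma 3.1, $|\mathcal W(y,J)|\le2T^2$.

Whether a given $\sigma$ lies in $\mathcal W(y,J)$ is decided by the signs of
$$\beta,\qquad P_r,\qquad\beta^{r'}P_r-\beta^rP_{r'}\quad(r<r').$$
For $\beta=0$ this is clear. For $\beta>0$, the conditions on $z$ have the form $z\ge-P_r/\beta^r$ or $z<-P_r/\beta^r$, and their solvability depends only on the order of these endpoints. The list has at most $2T^2$ polynomials, of degree at most $2T$.

For $e=0,\dots,\lceil\log T\rceil$, the blocks of level $e$ are the nonempty sets $((j-1)2^e,j2^e]\cap[T]$. We refine a partition of the parameter space level by level, so that all sets $\mathcal W(y,J)$ treated so far are constant on each cell.

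On a cell, a word for a block of the next level must be a concatenation of words for its at most two subblocks. This leaves at most $4T^4$ candidates, a bound that also holds at level $0$. So the next level is decided by at most
$$(p+1)\cdot T\cdot4T^4\cdot2T^2=8(p+1)T^7$$
polynomials in $p+1$ variables. By Warren's bound, each cell splits into at most $(348T^8)^{p+1}$ cells.

One more round determines the actual trains. It uses the polynomials $\beta^ru(0)+P_r$ for all words in the sets $\mathcal W(y,[T])$, and it obeys the same bound. Hence
$$\Pi_0:=\Pi_{n,T}(p+1)\le(348T^8)^{(p+1)(\lceil\log T\rceil+2)}.\tag{6}$$

**2. Arbitrary $m$, fixed $\beta$.** Call an $m$-tuple $\sigma$ of trains *attainable* if some $(v,\beta)$ produces it. Multiplying $v$ by a positive number does not change the trains. So $\sigma$ is produced at a given $\beta$ if and only if the following system in $v$ is solvable, with one row for each sequence and time:
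$$\beta^tu(0)+P_t\ge0\ \text{ at a spike},\qquad-\beta^tu(0)-P_t\ge1\ \text{ otherwise},$$
and with the additional row $\vartheta\ge1$. Every solution produces $\sigma$.

Write the system as $M_\sigma(\beta)v\ge\gamma_\sigma$. It has $mT+1$ rows, and its entries are polynomials in $\beta$ of degree at most $T$. Each row depends on at most one of the $m$ trains. As $\sigma$ ranges over the attainable tuples, there are therefore at most
$$Q=(mT+2)^{p+1}\Pi_0$$
distinct polynomial matrices formed by at most $p+1$ rows of $(M_\sigma\mid\gamma_\sigma)$.

A nonempty polyhedron $\{Mv\ge\gamma\}$ contains a *basic solution*. This is a vector with $v_{\mathcal J}=M_{\mathcal I\mathcal J}^{-1}\gamma_{\mathcal I}$ and all other coordinates zero, for some nonsingular square submatrix $M_{\mathcal I\mathcal J}$. Indeed, a minimal face has the form $\{M_{\mathcal I}v=\gamma_{\mathcal I}\}$ with independent rows. For fixed $\beta$ there are at most $2^pQ$ basic solutions in total, so at most $2^pQ$ tuples are produced.

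**3. Varying $\beta$.** At a basic solution, the slack of a row $i\notin\mathcal I$ is
$$M_iv-\gamma_i=-\det\begin{pmatrix}M_{\mathcal I\mathcal J}&\gamma_{\mathcal I}\\M_{i\mathcal J}&\gamma_i\end{pmatrix}\Big/\det M_{\mathcal I\mathcal J}.$$
So solvability depends only on the signs of the minors of $(M_\sigma\mid\gamma_\sigma)$. Over all attainable $\sigma$, these minors are at most $2^{p+1}Q$ polynomials in $\beta$, of degree at most $(p+1)T$.

The roots of the nonzero minors cut $[0,1]$ into at most $2^{p+3}(p+1)TQ$ points and intervals. On each of them the set of produced tuples is constant. Hence
$$\Pi_{n,T}(m)\le2^{2p+3}(p+1)TQ^2,$$
and (6) gives the first claim.

**4. The case $\beta\in\{0,1\}$.** For $\beta=0$, a train is determined by the signs of the $T$ linear forms $I(t)-\vartheta$. For $\beta=1$, it is determined by the signs of the $T^2$ linear forms $u(0)+\sum_{i\le t}I(i)-j\vartheta$ with $t,j\in[T]$. Warren's bound gives at most $2(8emT^2)^p$ tuples. ∎

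*Proof of Corollary 4.2.* There are at most $2^N$ architectures. Giving each neuron its own $\beta$ and $\vartheta$ only enlarges the class. Apply Theorem 4.1 to one neuron after another, with the trains of the earlier neurons fixed. The number of joint spike patterns on the $m$ points is then at most $2^{O(N^2(\log2m+\log^22T))}$.

For each pattern, the $m$ outputs are polynomials of degree at most $2$ in $(a,V,c)$, which are at most $q=T+N+1$ variables. If $m\ge q$, Warren's bound gives
$$m\le CN^2\log2m+CN^2\log^22T+q\log(16em/q).$$
One of the three terms is at least $m/3$. Accordingly, $m\lesssim N^2\log N$, or $m\lesssim N^2\log^22T$, or $m\lesssim q$.

For $\beta^\ell\in\{0,1\}$, the second term becomes $CN^2\log2T\lesssim N^2\log N+T$. ∎

#### B.2.2 Storing $k^2$ bits in four weights

*Proof of Lemma 4.3.* Let $\beta=\frac14$ and $Q=2^k$. Split $\sigma$ into $k$ groups of $k$ bits, and read the groups as digits $i_1,\dots,i_k\in[Q]$.

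**1. The spike train to be emitted.** Let $E_i$ be the binary word of length $Q$ whose only $1$ is in position $i$. Define the *blocks* of level $j$ and the words $Z_j^\pm$ by
$$D_j^+=E_{i_j}0^{jQ},\qquad D_j^-=E_{Q+1-i_j}0^{jQ},\qquad Z_j^\pm=Z_{j-1}^\mp\,D_j^\pm\,Z_{j-1}^\pm,$$
where $Z_0^\pm$ is empty. Both words $Z_j^\pm$ have length $\ell_j=2\ell_{j-1}+(j+1)Q$. Hence
$$\ell:=\ell_k=2^kQ\sum_{j=1}^k(j+1)2^{-j}\le3\cdot4^k.$$

We will make the neuron emit $Z_k^+$. This word is a concatenation of blocks whose positions, levels and signs do not depend on $\sigma$. It contains $D_j^+$ for every $j$. So each bit of $\sigma$ equals $1$ exactly when $Z_k^+$ has a $1$ in a certain fixed set of positions. These are the sets $\Theta_i$.

**2. The weights and the current.** For a binary word $P$ put $\langle P\rangle=\sum_t\beta^{|P|+1-t}P_t\in[0,\frac13)$. Then $\langle PP'\rangle=\langle P'\rangle+\beta^{|P'|}\langle P\rangle$. With $U(t)=\sum_{t'\le t}\beta^{t-t'}I(t')$, the dynamics read
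$$s(t)=H\big(U(t)-1-\langle s(1)\cdots s(t-1)\rangle\big).\tag{7}$$

Put $w^\pm=\langle Z_k^\pm\rangle$ and $\rho_j=\beta^{\ell_{j-1}+jQ}$. If $t$ is the $r$-th position of a block $D_j^\pm$ in $Z_k^+$, prescribe
$$U(t)=\begin{cases}1+\beta^{r-1}\big(w^\mp-\frac12\rho_j\beta^r\big),&r\le Q,\\0,&r>Q.\end{cases}$$
This corresponds to the current $I(t)=U(t)-\beta U(t-1)$, with $U(0)=0$. The part of $I(t)$ that depends on $\sigma$ equals $w^\mp$ for $r=1$, equals $-\beta^Qw^\mp$ for $r=Q+1$, and vanishes otherwise. So the current has the required form, with the four weights $w^+,\ w^-,\ -\beta^Qw^+,\ -\beta^Qw^-$.

**3. Cancellation.** Consider a block $D_j^\pm$ in $Z_k^+$, with its $1$ in position $i$. Let $X$ be the part of $Z_k^+$ before it.

The block is the middle of a subword $Z_j^\pm$ in the recursion. Every such subword either starts $Z_k^+$ or directly follows a block of level greater than $j$, as one sees by downward induction on $j$. Hence $X=X'Z_{j-1}^\mp$, where $X'$ is empty or ends with at least $(j+1)Q$ zeros. This gives
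$$\langle X\rangle=\langle Z_{j-1}^\mp\rangle+\rho_j\beta^Q\eta\qquad\text{with }\eta\in[0,\tfrac13).$$

On the other hand, $Z_k^\mp$ ends with $D_j^\mp Z_{j-1}^\mp$. The $1$ of $D_j^\mp$ is in position $Q+1-i$, so $\langle D_j^\mp\rangle=\beta^{jQ+i}$. This gives
$$w^\mp=\langle Z_{j-1}^\mp\rangle+\rho_j\big(\beta^i+\beta^Q\eta'\big)\qquad\text{with }\eta'\in[0,\tfrac13).$$
Subtracting, and using $i\le Q$, we obtain
$$\tfrac23\rho_j\beta^i<w^\mp-\langle X\rangle<\tfrac43\rho_j\beta^i.\tag{8}$$

**4. Induction over time.** Assume that the neuron has followed $Z_k^+$ before the $r$-th position of this block.

- If $r\le i$, the history is $X0^{r-1}$. By (7), the neuron fires if and only if $w^\mp-\langle X\rangle\ge\frac12\rho_j\beta^r$. By (8), this holds for $r=i$. It fails for $r<i$, since then $\frac12\beta^r\ge2\beta^i$.
- If $i<r\le Q$, the spike in position $i$ contributes $\beta^{r-i}\ge\beta^{r-1}$ to the history term. The argument of $H$ is below $\beta^{r-1}(w^\mp-1)<0$, so there is no spike.
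- If $r>Q$, then $U(t)=0$, and there is no spike.

Thus the neuron emits $Z_k^+$. ∎
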